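# Which Prior Knowledge Can Bootstrap a Tutor? A Trichotomy for Finite Grades and Arbitrarily Changing Students

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tutoring agent must often find a suitable question after asking far fewer questions than its bank contains. Bootstrapped policy gradient attempts this with the help of a known difficulty ranking. This paper determines which prior knowledge makes the task possible when the student may change arbitrarily between questions. Prior knowledge is any set of possible student profiles over a finite set of grades, and regret is measured against the best fixed question.

For every sufficiently small fixed average regret, the horizon needed on the worst bank of $A$ questions is $\Theta(1)$, $\Theta(\log A)$ or $\Theta(A)$. No other growth occurs. The linear case is avoided exactly when every large bank contains long approximate difficulty rankings. An on-policy natural policy gradient with batch size one then needs only $O(\log A)$ steps.

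For a known ranking with three grades and a horizon $\log A\le T\le A$, the minimax regret is $\Theta(T^{2/3}\log^{1/3}A)$. In the same model we determine it for every partial order up to a factor $O(\sqrt{\log A})$. Finally, on a full and sufficiently fine grid of $D$ skills with a single pass/fail answer, the optimal exponent of $T$ is $3/4$ for every fixed $D\ge2$, in the worst case over known question values.

## KEYWORDS

Multi-armed Bandit; Policy Gradient; Prior Knowledge; Difficulty Adaptation; Minimax Regret

## 1 INTRODUCTION

A question bank may hold thousands of items, while a tutoring session lasts a few dozen steps. The tutor must therefore judge questions that it never asks, and it needs prior knowledge to do so. Maple [20] and the bootstrapped policy gradient (BPG) of Zhang and Goh [21] take this knowledge to be a difficulty ranking. BPG uses one grade to change the total probability of a set of better or worse questions. Its stated aim is the regime $T\ll A$. Its guarantee, however, concerns the limit of exact gradient updates for an unchanging student. This leaves open how many questions are needed, and what knowledge other than a ranking could serve.

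For one unchanging student, locating a target mean grade in a ranking is noisy binary search, which is well understood [6, 10, 14]. Noise-free search in partial orders is also classical [18]. Students learn and tire, however, and one policy often serves many of them. The general bandit guarantee for this situation is $O(\sqrt{AT})$ regret [1, 2], which says nothing when $T\le A$. Order has been exploited against an adversary in particular problems, notably pricing [15] and the estimation of a distribution function from threshold queries [19].

The closest general result is due to Foster, Rakhlin, Sekhari and Sridharan [7]. They bound adversarial regret above and below through the decision-estimation coefficient of the convex hull of the model class, with a $\log A$ factor in the upper bound. That coefficient is the value of a game. It does not say when the logarithm is necessary, or what a learnable class looks like. Hanneke and Wang [11] characterize learnability for stochastic bandits on a fixed action set, where a wide range of query complexities occurs.

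This paper makes three contributions.

- **Classification.** For finite grade sets and worst-case banks, only three growth rates of the horizon are possible (Theorem 3.2). Every kind of knowledge that permits $T\ll A$ at all accuracies is, locally and approximately, a difficulty ranking (Theorem 3.3).
- **Rankings and partial orders.** A truncated, natural-gradient form of the worse-set update of BPG is minimax optimal for a ranking when $T\le A$. It is within $O(\sqrt{\log A})$ of optimal for every partial order (Theorem 4.1). The lower bounds use three grades.
- **Several skills.** On a full grid of difficulties, the regret exponent stops growing at two skills (Theorem 5.1).

## 2 BACKGROUND

### 2.1 Problem Formulation

Let $\mathcal U$ be a universe of questions, $Y$ a set of $K\ge2$ grades, and $r:Y\to[0,1]$ a reward. A *profile* $g$ assigns to each question $a$ a probability vector $g(a)$ on $Y$. The *prior knowledge* is an arbitrary nonempty set $\mathcal G$ of profiles. A *mixture* is a finite convex combination of members of $\mathcal G$. For $\phi:Y\to\mathbb R$ write $\phi_g(a)=\langle\phi,g(a)\rangle$, so that $r_g(a)$ is the expected reward.

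The tutor knows $\mathcal G$, a horizon $T$ and a finite bank $\mathcal A\subseteq\mathcal U$. At step $t$ an adversary chooses $g_t\in\mathcal G$ from the past history. Without seeing $g_t$, the tutor asks $b_t\in\mathcal A$ and observes a grade drawn from $g_t(b_t)$. Its regret is

$$\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big[r_{g_t}(a)-r_{g_t}(b_t)\big].$$

Let $R_T(\mathcal A)$ be the minimax regret. The *required horizon* is

$$H_\varepsilon(A)=\min\{T\ge1:\ R_T(\mathcal A)\le\varepsilon T\text{ for every bank of at most }A\text{ questions}\}.$$

Throughout, $A\ge2$ and logarithms are natural. We use the bound $R_T(\mathcal A)=O(\sqrt{|\mathcal A|T})$, which holds without prior knowledge [1]. All our lower bounds draw the profiles independently from a fixed mixture.

### 2.2 Policy Gradient with a Surrogate Score

Let $\pi_\theta=\operatorname{softmax}(\theta)$ on a bank of size $A$, starting from $\theta=0$. For a score vector $f$, the natural gradient of $\langle\pi_\theta,f\rangle$ is $f$, up to an irrelevant additive constant. We use the update $\theta\leftarrow\theta+\eta f$.

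A *$(\beta,V)$-rule* is a randomized procedure that takes a policy $\pi$, asks one question $b$, and returns a score $f$. For every $\pi$ of full support and every $g\in\mathcal G$ it must satisfy:

- **C.1** $\mathbb Ef(a)\ge r_g(a)$ for all $a\in\mathcal A$.
- **C.2** $\mathbb E\langle\pi,f\rangle\le\mathbb E\,r_g(b)+\beta$.
- **C.3** $f\le V$ always, and $\mathbb E\langle\pi,f^2\rangle\le V$.

The following is the standard analysis of exponential weights [2].

**Lemma 2.1.** *A $(\beta,V)$-rule with $\eta=\sqrt{\log A/(VT)}$ has regret at most $\beta T+2\sqrt{VT\log A}$.*

*Proof.* If $T<V\log A$, the bound exceeds $T$. Otherwise $\eta f\le1$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to the successive softmax normalizers. For every $a$ this gives

$$\sum_t f_t(a)-\sum_t\langle\pi_t,f_t\rangle\le\frac{\log A}{\eta}+\eta\sum_t\langle\pi_t,f_t^2\rangle .$$

Take expectations and apply C.1–C.3 conditionally on the past. □

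The proof uses nothing about the reward except $r_g(a)\in[0,1]$.

## 3 PRIOR KNOWLEDGE AND SAMPLE EFFICIENCY

### 3.1 Motivation

Let the grades be $0,\frac12,1$, with $\frac12$ the most rewarding. One student scores $\frac12$ up to question $i$ and $0$ afterwards. A second scores $1$ before question $i$ and $\frac12$ from then on. In an equal mixture, question $i$ beats all others by a constant. It can be found by noisy binary search, because the grades on its two sides differ.

Now let the second student find the questions hard in the reverse order, scoring $0$ before question $i$. Question $i$ is still best, but all other questions have the same grade distribution. The tutor must try them one by one. Two parameters separate these situations.

A *$\gamma$-peak set* consists of distinct questions $a_1,\dots,a_n$ and mixtures $\mu_1,\dots,\mu_n$ with

$$r_{\mu_i}(a_i)\ge r_{\mu_i}(a_j)+\gamma\qquad\text{for all }j\ne i.$$

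A *$\gamma$-needle set* consists of distinct questions $a_1,\dots,a_n$ and mixtures $\mu_0,\dots,\mu_n$ such that, for all $i\ge1$,

$$r_{\mu_i}(a_i)\ge r_{\mu_0}(a_i)+\gamma,\qquad \sum_{j\ne i}\|\mu_i(a_j)-\mu_0(a_j)\|_1\le1 .$$

Let $\mathsf p(\gamma)$ and $\mathsf n(\gamma)$ be the suprema of their sizes, for $0<\gamma\le1$. Both properties pass to subsets. The needle number $\mathsf n$ is a version of the star number [8, 12], applied to mixtures and to whole grade distributions.

### 3.2 Bootstrapping from Arbitrary Prior Knowledge

The tutor draws a list of questions from its policy and asks one of them. It scores every question by an upper bound on its reward that is linear in the grade distributions on the list. The construction combines leave-one-out symmetrization [13] with a minimax choice of estimator, as in [7, 16].

**Proposition 3.1.** *If $\mathsf n(\gamma)<\infty$, then for every $m\ge1$ every bank has a $\big(\gamma+\mathsf n(\gamma)/m,\ (2m+1)^2\big)$-rule whose question is distributed according to $\pi$.*

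*Proof.* Fix a tuple $z_1,\dots,z_{m+1}$ of questions, with repetitions allowed. For vectors $\lambda_{ij}\in[-1,1]^Y$ define

$$U_i(g)=c_i+\sum_{j\ne i}\langle\lambda_{ij},g(z_j)\rangle .$$

Here $c_i$ is the least constant for which $U_i(g)\ge r_g(z_i)$ on all of $\mathcal G$. Thus $|c_i|\le m+1$.

Write each $c_i$ as a supremum over mixtures $\mu_i$. The resulting objective is affine in $\lambda$ and affine in $(\mu_0,\dots,\mu_{m+1})$, and $\lambda$ ranges over a compact convex set. The minimax theorem gives

$$\min_\lambda\sup_g\sum_i\big[U_i(g)-r_g(z_i)\big]=\sup_{\mu_0,\dots,\mu_{m+1}}\sum_i\Big[r_{\mu_i}(z_i)-r_{\mu_0}(z_i)-\sum_{j\ne i}\|\mu_i(z_j)-\mu_0(z_j)\|_1\Big].$$

Each bracket on the right is at most $1$, and it is at most $0$ if $z_i$ is repeated. The indices whose bracket is at least $\gamma$ therefore form a $\gamma$-needle set. So for each tuple we can fix $\lambda$ with

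$$\frac1{m+1}\sum_i\big[U_i(g)-r_g(z_i)\big]\le\gamma+\frac{\mathsf n(\gamma)}{m}\qquad\text{for all }g\in\mathcal G. \tag{1}$$

The rule draws $m$ questions independently from $\pi$, together with a uniform slot $J\in\{1,\dots,m+1\}$. It asks a uniformly chosen member of the list and observes the grade $y$. To score $a$, it inserts $a$ into slot $J$ and uses the coefficients of the resulting tuple:

$$f(a)=c_J+m\,\lambda_{Jj}(y),$$

where $j$ is the slot of the question asked.

Given the list and $J$, the mean of $f(a)$ is $U_J(g)\ge r_g(a)$. This is C.1. If $a$ is itself drawn from $\pi$, the tuple is independent of $J$, so Eq. (1) gives C.2. Finally, $|f|\le2m+1$ gives C.3. □

### 3.3 Horizon Analysis

**Theorem 3.2. (Trichotomy)** *For every finite grade set, reward and prior knowledge $\mathcal G$, exactly one of the following holds. The conclusions apply to every sufficiently small fixed $\varepsilon>0$ as $A\to\infty$, with constants that may depend on everything except $A$.*

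1. *$\mathsf p$ is finite at every scale, and $H_\varepsilon(A)=\Theta(1)$.*
2. *$\mathsf p$ is infinite at some scale, $\mathsf n$ is finite at every scale, and $H_\varepsilon(A)=\Theta(\log A)$.*
3. *$\mathsf n$ is infinite at some scale, and $H_\varepsilon(A)=\Theta(A)$.*

*Moreover, with an absolute constant $C$,*

$$H_{\varepsilon}(A)\ge\frac{\gamma^2}{360}\min\{A,\mathsf n(\gamma)\}\ \ \text{for }\varepsilon<\frac\gamma4,\qquad H_{3\gamma}(A)\le \frac{C(\mathsf n(\gamma)+1)^2\log A}{\gamma^{4}}. \tag{2}$$

The proof is in Appendix A. We next describe the classes that avoid the third case.

A sequence $a_1,\dots,a_\ell$ of distinct questions is *$(\varepsilon,M)$-ranked* if there is a scoring of the grades $\phi:Y\to[-M,M]$ with the following property. Each $g\in\mathcal G$ has at most $M$ exceptional positions, and

$$r_g(a_l)-r_g(a_i)\le\phi_g(a_j)-\phi_g(a_i)+\varepsilon \tag{3}$$

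whenever $i\le l<j$ and neither $i$ nor $j$ is exceptional.

The case $l=i$ says that the expected score is nondecreasing up to $\varepsilon$, in the same direction for every student. The other cases say that a question can beat an earlier one only by as much as the score rises across it. The ranking model of Section 4 satisfies Eq. (3) with $\phi(y)=-y$, with $\varepsilon=0$ and with no exceptions. A sequence of nearly identical questions is ranked trivially.

**Theorem 3.3. (Rankings are unavoidable)** *For every finite grade set, reward and $\mathcal G$, the following are equivalent.*

*(a) $H_\varepsilon(A)=o(A)$ for every $\varepsilon>0$.*

*(b) $H_\varepsilon(A)=O(\log A)$ for every $\varepsilon>0$.*

*(c) For every $\varepsilon>0$ there is an $M$ such that, for every $\ell$, each sufficiently large set of questions contains an $(\varepsilon,M)$-ranked sequence of length $\ell$.*

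The constant $M$ does not depend on $\ell$. By repeated removal, all but a bounded number of the questions in any bank split into such sequences. The universe $\mathcal U$ was given no order, so these rankings are a consequence of sample efficiency alone.

When each profile determines its grades, a single accuracy decides the matter.

**Corollary 3.4.** *Suppose every $g(a)$ is a point mass and $r$ is nonconstant. Let $\Delta$ be the least positive difference between two rewards. If $H_{\varepsilon_0}(A)=o(A)$ for one $\varepsilon_0<\Delta/(4K)$, then (b) holds, and (c) holds even with $\varepsilon=0$.*

Both results are proved in Appendix B.

## 4 DIFFICULTY ADAPTATION

We now take $Y\subset[0,1]$, a target $G\in[0,1]$, and $r(y)=1-|y-G|$. This is the reward of [21], shifted by one. The bank carries a known partial order, where $a\prec b$ means that $b$ is harder. The class $\mathcal G$ contains all profiles whose grade is stochastically nonincreasing along this order.

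Let $d_k$ be the largest size of a union of $k$ antichains. The Greene–Kleitman theorem [9] states that

$$d_k=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,k\},$$

where $\mathcal C$ ranges over partitions into chains. Fix a minimizing partition.

Given $\pi$, divide the chains into *cells*. A chain with at most $k$ elements is divided into singletons. In a longer chain $C$, mark for each $j=1,\dots,k-1$ the first question at which the cumulative mass reaches $j\pi(C)/k$. The cells are the marked singletons and the nonempty intervals that remain. There are at most $2d_k$ cells in total, and each non-singleton cell of $C$ has mass at most $\pi(C)/k$.

Put $u(y)=(y-G)_+$ and $v(y)=(G-y)_+$, so that $r=1-u-v$. Table 1 gives the algorithm.

**Table 1: Difficulty adaptation with truncated worse sets**

| Step | Operation |
|---|---|
| 1 | Form the cells of $\pi=\pi_\theta$ and draw a cell $X$ with probability $\pi(X)$. |
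| 2 | With probability $\frac12$, ask the easiest question of $X$ and set $z=v(y)$. Otherwise ask the hardest and set $z=u(y)$. |
| 3 | Set $f=1-2z\,\mathbf 1_X/\pi(X)$ and $\theta\leftarrow\theta+\eta f$. |

A cell is penalized when its easiest question proves too hard or its hardest proves too easy. Step 3 follows the natural gradient of $-2z\log\pi_\theta(X)$. This is the worse-set term of BPG, with the worse set cut off at a quantile of the current policy.

**Theorem 4.1.** *For a partial order on $A$ questions, let*

$$\rho=\min\Big\{T,\ \inf_{k\ge1}\big(T/k+\sqrt{d_kT}\big)\Big\}.$$

*For every $k$, Table 1 with $\eta=\sqrt{\log A/(9d_kT)}$ has regret at most $T/(2k)+6\sqrt{d_kT\log A}$. If $Y=\{0,\frac12,1\}$ and $G=\frac12$, then*

$$\rho/256\le R_T(\mathcal A)\le6\rho\sqrt{\log A}.$$

*If in addition the order is total and $T\le A$, then, with absolute constants,*

$$R_T(\mathcal A)=\Theta\big(\min\{T,\ T^{2/3}\log^{1/3}A\}\big).$$

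*Proof of the upper bounds.* Let $b_X$ and $b'_X$ be the easiest and hardest questions of a cell $X$. Along a chain, $u_g$ is nonincreasing and $v_g$ is nondecreasing. Hence for $a\in X$,

$$\mathbb Ef(a)=1-v_g(b_X)-u_g(b'_X)\ge r_g(a).$$

Let $\bar g(a)$ be the mean grade. Since $u(y)-v(y)=y-G$,

$$\mathbb E\langle\pi,f\rangle-\mathbb E\,r_g(b)=\tfrac12\sum_X\pi(X)\big[\bar g(b_X)-\bar g(b'_X)\big]\le\frac1{2k}.$$

Here singletons contribute nothing, and the drops of $\bar g$ along one chain sum to at most $1$.

Finally, $f\le1$ and $\mathbb E\langle\pi,f^2\rangle\le1+4\cdot2d_k\le9d_k$. Lemma 2.1 gives the first bound. Optimizing over $k$ and using $R_T\le T$ gives the second. For a total order $d_k\le k$, and we take $k=\lceil(T/\log A)^{1/3}\rceil$ when $T\ge\log A$. □

The lower bounds are proved in Appendix C. Here $\mathcal G$ is convex, so they hold even for one unchanging student with noisy grades. This does not conflict with faster rates for locating a target *mean* grade [6], because the reward here concerns the realized grade.

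## 5 GENERALIZATION TO MULTI-DIMENSIONAL DIFFICULTY

Zhang and Goh also apply better and worse sets coordinate by coordinate, and they note the danger of local optima. We give a global guarantee in a threshold model of several skills.

Let the bank be the full grid $\{1,\dots,N\}^D$, so $A=N^D$. A profile is an ability vector $\xi$ in the same grid. The tutor observes only the bit $\mathbf 1[a\le\xi]$, which says whether every skill suffices. The reward may now depend on the question, and it need not be observed. We assume it has the known form

$$r_\xi(a)=\sum_b m_a(b)\mathbf 1[b\le\xi]\in[0,1],\qquad\sum_b|m_a(b)|\le W,\quad W\ge1. \tag{4}$$

This covers three natural rewards, none of which needs to be concave:

- an arbitrary value in $[0,1]$ for passing each question, with $W=1$;
- the indicator that $\xi$ lies in a box around $a$, with $W=2^D$;
- any $[0,1]$-valued function of $a$ and the $D$ comparisons $a_i\le\xi_i$, with $W=3^D$.

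For independent draws from a fixed distribution, a dimension-free exponent was obtained in [4]. The result below allows adversarial abilities. It uses Bentley's multidimensional divide-and-conquer [3], rebuilt from the policy at every step.

**Theorem 5.1.** *Let $T\ge\log A$, $h=\lceil\frac14\log_2(T/\log A)\rceil$ and $L=\binom{h+D}{D}$. Under Eq. (4),*

$$R_T(\mathcal A)\le2^{D+3}\,W L\;T^{3/4}\log^{1/4}A .$$

*If $D\ge2$ and $N\ge5\sqrt T$, some reward with $W=1$ has $R_T(\mathcal A)\ge T^{3/4}/128$.*

*Proof of the upper bound.* Given $\pi$, let $q(b)=\sum_a\pi(a)|m_a(b)|/W$. Its total mass is at most $1$.

Build a tree with nodes $(S,Q,j,t)$, where $S$ is a set of questions and $Q$ is a box of abilities. The root is $(\mathcal A,\mathcal A,D,h)$. A node is a *sure* leaf if $j=0$, and an *open* leaf if $j>0$ and $t=0$. At any other node, let $x$ be a $q$-median of $b_j$ on $S$. The children are

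$$\begin{aligned}
&(S\cap\{b_j\le x\},\ Q\cap\{\xi_j\ge x\},\ j-1,\ t),\\
&(S\cap\{b_j< x\},\ Q\cap\{\xi_j< x\},\ j,\ t-1),\\
&(S\cap\{b_j> x\},\ Q\cap\{\xi_j\ge x\},\ j,\ t-1).
\end{aligned}$$

Their products $S\times Q$ are disjoint, and they contain every pair of the parent with $b_j\le\xi_j$. So the products at the leaves are disjoint and cover all pairs with $b\le\xi$. A sure leaf contains only such pairs. An open leaf has $q(S)\le2^{-h}$.

A given $b$ enters at most one of the last two children, and the same is true of a given $\xi$. By Pascal's recursion, each belongs to at most $L$ leaves. Similarly, the total number of leaves is $n\le2^hL$.

For a leaf $e$, let $c_a(e)$ be the sum of $m_a(b)$ over $b\in S_e$ if $e$ is sure, and the sum of the positive parts $m_a(b)_+$ if $e$ is open. Then $|c_a(e)|\le W$ and $\sum_e|c_a(e)|\le WL$. The function $U_\xi(a)=\sum_ec_a(e)\mathbf 1[\xi\in Q_e]$ satisfies

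$$U_\xi\ge r_\xi,\qquad\langle\pi,U_\xi-r_\xi\rangle\le W\sum_{e\text{ open}}q(S_e)\mathbf 1[\xi\in Q_e]\le WL2^{-h}.$$

By inclusion–exclusion, $\mathbf 1[\xi\in Q_e]$ is a sum of $2^D$ terms $\sigma\mathbf 1[b\le\xi]$ with $b\in\mathcal A$ and $\sigma\in\{-1,0,1\}$.

With probability $1-2^{-h}$, the rule asks a question from $\pi$ and returns $f=0$. Otherwise it picks a leaf $e$ and one of its terms uniformly, asks that term's question, observes the bit $y$, and returns

$$f(a)=2^{D+h}n\,c_a(e)\,\sigma y .$$

Then $\mathbb Ef=U_\xi$, so C.1 holds and C.2 holds with $\beta=2WL2^{-h}$. Also $\mathbb Ef(a)^2\le4^D2^hnW^2L$, so C.3 holds with $V=4^{D+h}W^2L^2$. Lemma 2.1 gives the claim. □

The lower bound is proved in Appendix D.

## 6 DISCUSSION AND CONCLUSION

A difficulty ranking might appear to be one convenient kind of prior knowledge among many. For finite grades, changing students and worst-case banks, Theorem 3.3 shows that every kind that permits $T\ll A$ at all accuracies contains approximate rankings throughout. Theorem 3.2 shows that any such saving brings the horizon down to $O(\log A)$.

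Several limits should be kept in mind. The classification takes the worst bank of each size, and a particular bank can be easier. The full grid of Section 5 is an example, since it supplies useful probing questions. The general tutor is not claimed to be computationally efficient, and the set sizes in Theorem 3.3 come from Ramsey's theorem. Regret compares questions on the students who actually appeared, so it does not measure how other teaching would have changed them. All updates use the natural gradient, and we make no claim about the original Euclidean update. The factor $\sqrt{\log A}$ for general partial orders and the logarithmic factors for several skills remain open.

## APPENDIX

## A PROOF OF THEOREM 3.2

**Upper bound in Eq. (2).** Take $m=\lceil(\mathsf n(\gamma)+1)/\gamma\rceil$ in Proposition 3.1. By Lemma 2.1 the regret is at most $2\gamma T+6m\sqrt{T\log A}$. This is at most $3\gamma T$ once $T\ge36m^2\gamma^{-2}\log A$.

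**Lower bound in Eq. (2).** Take a needle set of size $n=\min\{A,\mathsf n(\gamma)\}$. Put $d_{ij}=\|\mu_i(a_j)-\mu_0(a_j)\|_1$ for $i\ne j$, and $d_{ii}=0$. Thin the set three times.

1. Keep a fraction at least $\gamma/5$ whose rewards under $\mu_0$ lie in an interval of length $\gamma/4$.
2. Join $i$ and $j$ if $d_{ij}$ or $d_{ji}$ exceeds $\gamma/4$. The average degree is at most $8/\gamma$. By Turán's theorem, keep an independent fraction at least $\gamma/9$.
3. Keep the indices $j$ with $\sum_id_{ij}\le2$, the sum being over the current set. These are at least half.

The remaining bank has $n'\ge\gamma^2n/90$ questions. Under $\mu_i$, question $a_i$ beats each of the others by at least $\gamma/2$.

Couple the runs under $\mu_0$ and $\mu_i$, using the same tutor randomness and maximally coupled grades. Let $j_t$ be the index asked at step $t$ under $\mu_0$. The probability that the $\mu_i$ run ever asks $a_i$ is at most

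$$\sum_t\mathbb E_0\big[\mathbf 1[j_t=i]+d_{ij_t}/2\big].$$

These bounds sum over $i$ to at most $2T$. If $T\le n'/4$, one of them is at most $\frac12$, and the corresponding regret is at least $\gamma T/4$.

**Finite peak number.** Say that a set $S$ *covers* $a$ if $\max_{b\in S}r_\mu(b)>r_\mu(a)-\gamma$ for every mixture $\mu$. Draw $m+1$ questions independently from any distribution on the bank. The draws not covered by the other $m$ are distinct and form a $\gamma$-peak set. By exchangeability, the last draw is uncovered with probability at most $\mathsf p(\gamma)/m$.

The minimax theorem for finite games now gives a random set $S$ of at most $m$ questions that covers each fixed $a$ with probability at least $1-\mathsf p(\gamma)/m$. Draw $S$ and run the algorithm of [1] on it. We may assume the adversary is deterministic, so that $\mathbb E[T^{-1}\sum_tg_t\mid S]$ is a mixture. The regret is therefore at most

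$$(\gamma+\mathsf p(\gamma)/m)\,T+O(\sqrt{mT}).$$

If $\mathsf p$ is finite at every scale, this gives $H_\varepsilon(A)=O(1)$ for every $\varepsilon$.

**Infinite peak number.** Take a $\gamma$-peak set of size $A$ as the bank, and suppose the regret is at most $\gamma T/4$. By Markov's inequality, under $\mu_i$ the tutor asks $a_i$ more than $T/2$ times with probability at least $\frac12$.

For fixed tutor randomness there are $K^T$ grade sequences, and each produces at most one such majority question. Summing over $i$ gives $A/2\le K^T$. Thus $H_\varepsilon(A)\ge\log_K(A/2)$ for $\varepsilon\le\gamma/4$.

Finally, [1] gives $H_\varepsilon(A)=O(A/\varepsilon^2)$ in all cases. The three cases are exhaustive, and their conclusions make them exclusive. □

## B PROOFS OF THEOREM 3.3 AND COROLLARY 3.4

By Eq. (2), each of (a) and (b) is equivalent to finiteness of $\mathsf n$ at every scale. We show that (c) is too. The argument uses indiscernible sequences, a standard device of model theory. Ramsey's theorem was used to relate star and threshold patterns of binary classes in [17].

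**Finite needle numbers imply (c).** Let $0<\varepsilon\le1$. Choose an integer $s>\mathsf n(\varepsilon/4)$ and put $\delta=\varepsilon/(16s)$. Round every grade distribution to a finite set $Z$ of distributions, with $\ell_1$ error at most $\delta$. A profile then spells a word over $Z$ on each tuple of questions.

*Step 1: a homogeneous sequence.* Order the given large set arbitrarily. For each $j\le2s+1$, color each increasing $j$-tuple by the set of words that members of $\mathcal G$ spell on it. There are finitely many colors. By Ramsey's theorem there is a sequence $a_1,a_2,\dots$ of length $\max\{\ell,2s+1\}$ on which the color depends only on $j$.

Call the words in these colors *admissible*. Every subsequence of an admissible word is admissible. Call $(x,y,z)\in Z^3$ *movable* if $x^syz^s$ is admissible.

*Step 2: a common score.* We claim that some $\phi\in[-2s,2s]^Y$ satisfies

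$$\langle r,y-x\rangle\le\langle\phi,z-x\rangle+\varepsilon/2\qquad\text{for every movable }(x,y,z). \tag{5}$$

Suppose not. By the minimax theorem there is a distribution on movable triples whose means satisfy

$$\langle r,\bar y-\bar x\rangle-2s\|\bar z-\bar x\|_1>\varepsilon/2 .$$

In particular $\|\bar z-\bar x\|_1\le1/(2s)$.

For each movable triple and each $i\le s$, some profile spells $x^{i-1}yz^{s-i}$ on $a_1,\dots,a_s$. Mix these profiles according to the distribution to obtain $\mu_i$. In the same way, mix profiles spelling $x^s$ to obtain $\mu_0$. Then

$$r_{\mu_i}(a_i)-r_{\mu_0}(a_i)\ge\frac\varepsilon2-2\delta\ge\frac\varepsilon4,\qquad\sum_{j\le s,\ j\ne i}\|\mu_i(a_j)-\mu_0(a_j)\|_1\le s\Big(\frac1{2s}+2\delta\Big)\le1 .$$

This is an $\varepsilon/4$-needle set of size $s$, a contradiction.

*Step 3: the exceptions.* For a profile $g$, call a position exceptional if it is among the first $s$ or the last $s$ occurrences of its letter. There are at most $M=2s|Z|$ such positions.

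Let $i\le l<j$ have letters $x,y,z$, with $i$ and $j$ not exceptional. There are $s$ copies of $x$ before $l$ and $s$ copies of $z$ after it, so the triple is movable. Undoing the rounding in Eq. (5) costs at most $(2+4s)\delta\le\varepsilon/2$. This proves Eq. (3). Keep the first $\ell$ terms.

**(c) implies finite needle numbers.** Suppose $\mathsf n(\gamma)=\infty$. Take $M$ from (c) for $\varepsilon=\gamma/2$, and let $h$ be a large integer. By the pigeonhole principle there are arbitrarily large $\gamma$-needle sets whose distributions $\mu_0(a_j)$ are pairwise within $1/h$. One of them contains a ranked sequence of length $2h+1$. Let $a_l$ be its middle question.

Average Eq. (3) over all $i<l$ and $j>l$. A fraction at most $M/h$ of these pairs has an exceptional endpoint, and on those the inequality fails by at most $1+2M$. So the averaged inequality holds for every profile with an extra term $(1+2M)M/h$. It is linear in the profile, and therefore holds for $\mu_l$.

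On either half, the average of $\mu_l(a_j)$ is within $2/h$ of $\mu_0(a_l)$. Hence

$$\gamma-\frac2h\le\frac{4M}h+\frac\gamma2+\frac{(1+2M)M}h,$$

which is false for large $h$. □

**Proof of Corollary 3.4.** By Eq. (2), we can choose $s>\mathsf n(\Delta/K)$. Run Step 1 with $Z=Y$ and no rounding. Draw an edge $x\to z$ for each movable triple $(x,y,z)$.

Suppose a movable triple has $r(y)>r(x)$, with $x$ and $z$ in one strongly connected component. Take a shortest path $z=x_1\to\dots\to x_k=x$, where $1\le k\le K$. Let $\mu_i$ be uniform on $k$ profiles that spell, on $a_1,\dots,a_s$, the words

$$x^{i-1}yz^{s-i}\qquad\text{and}\qquad x_j^{\,i}x_{j+1}^{\,s-i}\quad(1\le j<k).$$

Let $\mu_0$ be uniform on profiles spelling $x_1^s,\dots,x_k^s$. Away from $a_i$, both mixtures give the uniform distribution on $x_1,\dots,x_k$. At $a_i$, the mixture $\mu_i$ gains at least $\Delta/K$. This contradicts the choice of $s$.

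Number the components in topological order, and let $\phi(x)$ be the number of the component of $x$. Every movable triple now satisfies $r(y)-r(x)\le\phi(z)-\phi(x)$. Step 3 gives (c) with $\varepsilon=0$ and $M=2sK$, and (b) follows. □

## C LOWER BOUNDS IN THEOREM 4.1

The construction hides a small gain on a flat reward curve, as in the pricing lower bound of [15].

Let $S$ be a union of $k$ antichains. Let $h(b)\in\{0,\dots,k\}$ be the size of the longest chain in $\{a\in S:a\preceq b\}$. For $j=1,\dots,k$ define two deterministic profiles:

- $E_j$ has grade $1$ where $h<j$, and grade $\frac12$ elsewhere.
- $F_j$ has grade $\frac12$ where $h<j$, and grade $0$ elsewhere.

Give each weight $w=1/(8k)$, and give each of the three constant profiles weight $\frac14$. Under this mixture $\mu_0$, all questions have the same reward.

For $a\in S$, obtain $\mu_a$ by changing the grade of $F_{h(a)}$ at $a$ to $\frac12$. This preserves monotonicity, because $b\prec a$ implies $h(b)<h(a)$. Only the distribution at $a$ changes, and its reward rises by $w/2$. Every grade has probability at least $\frac14$, so moving mass $w$ between two grades has KL divergence at most $8w^2$.

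**Partial orders.** Let $k\ge2$ be least with $T\le k^2d_k$, and take $|S|=d_k\ge2$. Let $N_a$ count the steps at which $a$ is asked. Pinsker's inequality gives

$$\mathbb E_aN_a\le\mathbb E_0N_a+2wT\sqrt{\mathbb E_0N_a}.$$

The average over $a\in S$ is at most $T/d_k+2wT\sqrt{T/d_k}\le3T/4$. Some $\mu_a$ therefore forces regret at least $T/(64k)$.

If $k=2$, then $\rho\le T\le4T/k$. If $k>2$, minimality gives $\rho\le2T/(k-1)\le4T/k$. In both cases $R_T\ge\rho/256$.

**Total orders.** For bounded $A$ the preceding bound suffices, so let $A$ be large and $T\le A$. Put $k=\lceil2(T/\log A)^{1/3}\rceil$. Form $k$ disjoint blocks of $n=\lfloor A/k\rfloor$ consecutive questions. Choose $c_j$ uniformly and independently in block $j$, and use $S=\{c_1,\dots,c_k\}$. Let $P_0$ and $P_j$ be the laws under $\mu_0$ and $\mu_{c_j}$, including the choice of $S$.

Fix a block $j$ that is asked at most $T/k$ times in expectation under $P_0$. Given the other $c_i$, the value of $c_j$ affects only this block. Each question in the block has one of two fixed grade distributions, which differ by moving mass $w$. By the chain rule and the independence of the $c_i$, the mutual information between $c_j$ and the history is at most

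$$8w^2T/k\le(\log A)/64 .$$

Let $m=\min\{k^2,\lceil T/2\rceil\}$, and let $B$ be the event that $c_j$ is asked at least $m$ times. At most $T/m$ questions are asked that often. If $c_j$ were independent of the history, $B$ would thus have probability at most $T/(mn)$. For large $A$,

$$\frac{mn}T\ge\min\Big\{\frac{Ak}{2T},\frac A{4k}\Big\}\ge A^{1/4}.$$

Fano's inequality gives

$$P_0(B)\le\frac{(\log A)/64+\log2}{(\log A)/4}\le\frac18 .$$

The event $B$ is decided after at most $m-1$ grades at $c_j$ have been seen. The divergence between $P_0$ and $P_j$, stopped at that time, is at most $8w^2k^2=\frac18$. Pinsker's inequality gives $P_j(B)\le\frac38$.

Outside $B$, the best question is asked at most $T/2$ times. Some choice of $S$ therefore forces regret at least $\frac58\cdot\frac w2\cdot\frac T2\ge T/(64k)$, which has the required order. □

## D LOWER BOUND IN THEOREM 5.1

The argument trades cheap, uninformative questions against costly, informative ones, as in [5].

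Let $k=\max\{2,\lceil T^{1/4}\rceil\}$ and $n=k^2$, so that $k\le2T^{1/4}$ and $n+1\le N$. Define the antichain

$$z_i=(i+1,\ n+2-i,\ 1,\dots,1),\qquad i=1,\dots,n,$$

and split it into $k$ groups of $k$ consecutive points. Passing one of the $z_i$ earns reward $1$. Every other question earns $0$.

Under $\mu_0$, each group of abilities has mass $w=1/(16k)$, spread uniformly. The remaining mass is divided equally between $(1,\dots,1)$ and $(N,\dots,N)$. Under $\mu_i$, all the mass of the group of $z_i$ moves to $z_i$. Question $z_i$ then beats every other question by at least $w/2$.

The question $(1,\dots,1)$ is uninformative. Every other pass probability lies in $[15/32,17/32]$, so a change $x$ in it has KL divergence at most $5x^2$. We average $x^2$ over $i$.

- At $z_j$, the change has size at most $w$ for $i=j$, size $w/k$ for other $i$ in the same group, and is zero otherwise. The average is at most $2w^2/k^2$.
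- At any other question $a$, the set $\{j:a\le z_j\}$ is an interval. It splits at most two groups, so the average is at most $2w^2/k$.

Let $M$ be the expected number of questions asked outside the antichain under $\mu_0$. If $M>k^3$, the regret under $\mu_0$ is at least $M/4\ge T^{3/4}/4$.

Otherwise the average divergence between the runs under $\mu_0$ and $\mu_i$ is at most

$$10w^2\big(T/k^2+M/k\big)\le20/256<1/8 .$$

By Pinsker's and Jensen's inequalities, the expected number of steps that ask $z_i$ under $\mu_i$, averaged over $i$, is at most $T/n+T/4\le T/2$. Some $\mu_i$ therefore forces regret at least $wT/4\ge T^{3/4}/128$. □
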